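# Generalization Bounds for Large-Margin Halfspaces That Are Tight at All Margins at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin bound of Larsen and Schalburg holds for all margins simultaneously, whereas the matching lower bound uses a new distribution for each margin. We determine how much of the bound a single distribution can attain. Every distribution obeys a sharper bound, governed by a summable sequence of weights on the dyadic margins. For every such sequence, we construct one distribution that attains the sharper bound across margins, margin losses, failure probabilities and sample sizes. In particular, for every distribution, the classic rate $1/(\gamma\sqrt n)$ is loose by a factor $\Omega(\sqrt{\ln n})$ at most of the dyadic margins in $[n^{-1/2},1]$.

## 1 Introduction

A halfspace with unit normal vector $w$ labels a point $x$ by the sign of $\langle w,x\rangle$. Its *margin* on a labeled point $(x,y)$ is $y\langle w,x\rangle$. Margins yield generalization bounds that do not depend on the dimension, so we work in $\ell_2$, which contains every $\mathbb R^d$.

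Let $\mathbb B$ be the unit ball and let $\mathcal D$ be a distribution over $\mathbb B\times\{-1,1\}$. We write $\mathcal L_{\mathcal D}(w)=\Pr_{\mathcal D}[y\langle w,x\rangle\le 0]$. For a training set $S$ of $n$ points, the *margin loss* $\mathcal L_S^\gamma(w)$ is the fraction of $S$ with margin at most $\gamma$. We call $\mathcal L_{\mathcal D}(w)-\mathcal L^\gamma_S(w)$ the *gap* of $w$.

Bartlett and Shawe-Taylor (1999) gave early bounds on the gap. Bartlett and Mendelson (2002) removed their logarithmic factors and showed that, with probability $1-\delta$, every $w$ has gap
$$O\left(\frac1{\gamma\sqrt n}+\sqrt{\frac{\ln(e/\delta)}n}\right).\tag{1}$$

**First-Order Bounds.** One can do better when the margin loss is small. Following McAllester (2003) and Grønlund, Kamma and Larsen (2020), the strongest bound of this kind is the following.

**Theorem 1 (Larsen and Schalburg, 2025).** *There is a constant $c>0$ such that for every $\mathcal D$ in any finite dimension, with probability at least $1-\delta$ over $S\sim\mathcal D^n$, all unit vectors $w$ and all $n^{-1/2}\le\gamma\le1$ satisfy, with $\tau=\mathcal L_S^\gamma(w)$,*
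$$\mathcal L_{\mathcal D}(w)\le \tau+c\left(\sqrt{\tau\left(\frac{\ln(e/\tau)}{\gamma^2n}+\frac{\ln(e/\delta)}n\right)}+\frac{\ln(e\gamma^2n)}{\gamma^2n}+\frac{\ln(e/\delta)}n\right).$$

This matches a lower bound of Grønlund et al. (2020), but the two results order their quantifiers differently. Theorem 1 fixes the distribution and lets the margin vary, as a learner does. The lower bound first fixes $\gamma$, $\tau$ and $n$, and then builds a distribution for them. It leaves open whether any one distribution makes Theorem 1 tight throughout its range.

**Fixing the Distribution.** Lower bounds that fix the distribution and vary $n$ were studied by Antos and Lugosi (1998), Bousquet et al. (2021), and Devale, Hanneke and Shaeiri (2026). We also need to vary $\gamma$. The closest work on margins is by Sabato, Srebro and Tishby (2013). They bound the sample complexity at a given margin through the covariance of the data, with a lower bound for independent sub-Gaussian features. They also show that the covariance does not give lower bounds in general.

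Recent sharp results concern the hard-margin SVM (Hanneke and Kontorovich, 2026), halfspaces without margins (Kontorovich and Larsen, 2026), and worst-case uniform convergence at a given scale (Alon et al., 2026). To our knowledge, no earlier result limits how many margins can be hard for the same distribution.

**Our Contribution.** Divide the margins into *scales* $\Gamma_j=(2^{-j-1},2^{-j}]$ for $j\ge0$. A *budget* is a sequence $\mu_j\ge0$ with $\sum_j\mu_j\le1$. Write $\mu(\gamma)=\mu_j$ for $\gamma\in\Gamma_j$, and define
$$B_\mu(\gamma,\tau,n,\delta)=\sqrt{\tau\left(\frac{\ln(1+\mu(\gamma)/\tau)}{\gamma^2n}+\frac{\ln(e/\delta)}n\right)}+\frac{\ln(e\gamma^2n)}{\gamma^2n}+\frac{\ln(e/\delta)}n .$$
The square root is $0$ at $\tau=0$ and is nondecreasing in $\tau$. The only change from Theorem 1 is that $\ln(e/\tau)$ has become the smaller $\ln(1+\mu(\gamma)/\tau)$. Our lower bound realizes any budget with one distribution. We write $\lg$ for $\log_2$.

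**Theorem 2.** *There is a constant $c>0$ such that for every budget $\mu$ there is a distribution $\mathcal D$ with the following property. Let $0<\gamma\le1/8$, $\gamma^2n\ge\lg^3(1/\gamma)$, $0\le\tau\le1$ and $e^{-n}\le\delta\le0.99$. Then with probability at least $\delta$ over $S\sim\mathcal D^n$, some unit vector $w$ has $\mathcal L_S^\gamma(w)\le\tau$ and*
$$\mathcal L_{\mathcal D}(w)\ge\mathcal L_S^\gamma(w)+c\,B_\mu(\gamma,\tau,n,\delta).$$

Our main technical result is that no distribution is harder than these.

**Theorem 3.** *There is a constant $c>0$ such that for every distribution $\mathcal D$ there is a budget $\mu$, depending only on the marginal of $x$, with the following property. For all $n$ and $0<\delta<1$, with probability at least $1-\delta$ over $S\sim\mathcal D^n$, all unit vectors $w$ and all $n^{-1/2}\le\gamma\le1$ satisfy*
$$\mathcal L_{\mathcal D}(w)\le\mathcal L_S^\gamma(w)+c\,B_\mu(\gamma,\mathcal L_S^\gamma(w),n,\delta).$$

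Together, the two theorems show how far Theorem 1 can be improved once the distribution is fixed.

* **At small margin loss, it cannot be improved.** Take $\mu_j=j^{-2}$ for $j\ge3$. If $\tau\le\lg^{-3}(1/\gamma)$, then $\mu(\gamma)/\tau\ge\tau^{-1/3}$. One distribution therefore makes Theorem 1 tight for all these $\tau$ and all $\gamma,n,\delta$ allowed in Theorem 2.

* **At larger margin loss, it is loose at most of the scales.** Among any $m$ scales, at least nine tenths have $\mu_j\le10/m$. On these, $\ln(e/\tau)$ improves to $\ln(1+1/(m\tau))$, and the uniform budget shows that this is optimal. Now take all scales in $[n^{-1/2},1]$, a constant $\delta$ and a large $n$. Since $\tau\ln(1+\mu_j/\tau)\le\mu_j$, every $w$ has gap $O(1/(\gamma\sqrt{n\ln n}))$ on four fifths of the scales. The other terms of $B_\mu$ matter on only $O(\ln\ln n)$ of them.

* **The rate in (1) is square-summable over scales.** Let
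$$G_j=\limsup_{n\to\infty}\,2^{-j}\sqrt n\cdot\mathbb E\sup_w\big(\mathcal L_{\mathcal D}(w)-\mathcal L_S^{2^{-j}}(w)\big)_+ .$$
Both (1) and Theorem 1 give $\sup_jG_j=O(1)$. Integrating Theorem 3 over $\delta$ gives $\sum_jG_j^2=O(1)$. Theorem 2 achieves $G_j^2=\Omega(\mu_j)$ for all $j\ge3$, for any budget.

Finally, no bound that sees the distribution only through its covariance can imply Theorem 3.

**Theorem 4.** *There is an operator $\Sigma$ such that, for every budget $\mu$ and every constant $c$, the conclusion of Theorem 3 fails for some distribution with $\mathbb E[xx^\top]=\Sigma$.*

The budget in Theorem 3 is a property of the distribution, and we do not estimate it from the sample. Our lower bounds concern the worst hypothesis, which is what uniform bounds must control. The condition on $\gamma^2n$ in Theorem 2 excludes only margins below $n^{-1/2}\lg^{3/2}n$.

Section 2 explains the ideas. Section 3 proves Theorems 2 and 4, and Sections 4 to 7 prove Theorem 3.

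## 2 Proof Overview

This section is informal. Throughout the paper, $a\lesssim b$ means $a\le cb$ for an absolute constant $c>0$.

### 2.1 Previous Proofs

The lower bound of Grønlund et al. (2020) spreads probability over many points, of which a hypothesis with margin $\gamma$ can misclassify any $\Theta(\gamma^{-2})$. The hypothesis picks points that are rare in the sample. We place such instances side by side with summable masses, as is customary for fixed-distribution lower bounds. Serving all $\tau$ and $n$ in this way costs only a constant factor. Serving many margins requires dividing the probability mass among them, and this produces the budget.

The upper bound of Larsen and Schalburg (2025) randomly projects $w$ and rounds it to a grid. This gives a short description of $w$ that preserves most margins.

**Barriers.** The projection treats all directions alike, so it charges the whole of $\mathbb E\|x\|^2$ to every scale. Treating the leading eigenvectors of the covariance separately suggests the weight $\sum_i\min\{\gamma^2,\lambda_i\}$, where the $\lambda_i$ are the eigenvalues. Over all scales, these weights add up to about $\sum_i\lambda_i\ln(e/\lambda_i)$, which is unbounded. Theorem 4 shows that no better use of the covariance makes them summable.

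### 2.2 Our Key Improvements

Suppose a component of the data has $R$ dimensions, is present in a fraction $q$ of the points, and contributes $\beta^2$ to $\mathbb E\|x\|^2$. Overfitting to it gains about $\sqrt{Rq/n}$ and uses about $\gamma^2Rq/\beta^2$ of $\|w\|^2$. The covariance sees $R$ and $\beta$, but not $q$.

We define a number $\beta_{R,q}$ that measures how much of an arbitrary distribution looks like such a component. Components with very different $R$ are nearly orthogonal, and so are components with very different $q$. This gives $\sum_{R,q}\beta_{R,q}^2\lesssim1$. A hypothesis must then divide its norm among the components, preferring those with large $\beta_{R,q}^2/\sqrt{Rq}$. A Hardy-type inequality turns the values of these allocation problems into a budget.

To make this rigorous, we describe $w$ by a chain of increasingly informative noisy messages. Points with margin strictly between $0$ and $\gamma$ may be classified differently at every link of the chain. Those same points contribute a negative term to the gap, which pays for their fluctuations. Retaining such a term is in the spirit of the cancellation used by Larsen and Schalburg.

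Several of the tools are classical. Gaussian perturbation of $w$ comes from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002; McAllester, 2003). For information bounds and their chained forms, see Audibert and Bousquet (2007), Xu and Raginsky (2017), and Asadi, Abbe and Verdú (2018). Conditioning on the failure event is a device of Marton (1986). The numbers $\beta_{R,q}$ are variants of the $K$-functional (Bergh and Löfström, 1976), which van Handel (2018) applied to chaining.

## 3 Lower Bounds

### 3.1 Rare Points

We use a reverse Chernoff bound together with a second moment argument. Kontorovich and Larsen (2026) use a similar combination.

**Lemma 5 (Klein and Young, 2015).** *If $N$ is binomial with parameters $n$ and $p\le1/2$, and $3<t<np/4$, then $\Pr[N\le np-\sqrt{tnp}]\ge e^{-9t}$.*

**Lemma 6.** *Let $d\ge1$ and $t\ge4$ be integers, and suppose $\mathcal D$ has $\lceil de^{11t}\rceil$ atoms of mass $p$ each. For every $n$, with probability at least $0.99$, at least $d$ of them have empirical frequency at most $p-\min\{p,\sqrt{tp/n}\}$.*

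*Proof.* Each atom qualifies with probability at least $e^{-9t}$. If $np>4t$, this is Lemma 5. Otherwise the atom is absent with probability $(1-p)^n\ge e^{-2np}\ge e^{-8t}$. The number of qualifying atoms thus has mean $M\ge de^{2t}\ge1000d$.

Given that one atom occurs $z$ times, the count of another is binomial with $n-z$ trials. The events are therefore pairwise negatively correlated, and the variance is at most $M$. By Chebyshev's inequality, fewer than $d$ atoms qualify with probability at most $M/(M-d)^2<0.01$. ∎

### 3.2 One Distribution for All Parameters

*Proof of Theorem 2.* For $j\ge3$, put $d_j=4^{j-3}$ and $\bar\mu_j=\mu_j+j^{-2}$. For every $j\ge3$ and integer $t\ge4$, create a group of $\lceil d_je^{11t}\rceil$ atoms, each of mass $\bar\mu_je^{-12t}/d_j$. The total mass is at most $2\sum_{j,t}\bar\mu_je^{-t}<1$.

Atom $a$ is the point $(e_0+e_a)/\sqrt2$, where $e_a$ is a basis vector used by no other atom. The remaining mass is placed on $e_0/\sqrt2$. All labels are $+1$, and one basis vector $e_*$ is left unused.

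Fix $\gamma\in\Gamma_j$ and $n,\tau,\delta$ as in the theorem. For a set $A$ of at most $d_j$ atoms, the vector
$$2\gamma e_0-4\gamma\sum_{a\in A}e_a\tag{2}$$
has squared norm at most $1/16+1/4$. Add a multiple of $e_*$ to make it a unit vector $w_A$. Its margin is $-\sqrt2\gamma$ on $A$ and $\sqrt2\gamma$ elsewhere. Hence $\mathcal L_{\mathcal D}(w_A)$ is the mass of $A$, and $\mathcal L_S^\gamma(w_A)$ is its empirical frequency.

Say that a value $g$ is *attained* if, with probability at least $\delta$, some unit vector has margin loss at most $\tau$ and gap $\gtrsim g$. It suffices to attain each of
$$g_1=\frac{\ln(e\gamma^2n)}{\gamma^2n},\quad g_2=\sqrt{\frac{\tau\ln(1+\bar\mu_j/\tau)}{\gamma^2n}},\quad g_3=\frac{\ln(e/\delta)}n,\quad g_4=\sqrt{\frac{\tau\ln(e/\delta)}n},$$
since the largest of them is at least $B_\mu/4$. For $g_2$ and $g_4$ we may assume $\tau>0$.

Let $N=n/d_j$ and $\tau_t=\bar\mu_je^{-12t}$. Then $64\gamma^2n\le N\le256\gamma^2n$. In particular $N\ge j^3$, so $\bar\mu_jN\ge N^{1/3}$. For each $t\ge4$, Lemma 6 gives with probability at least $0.99$ a unit vector $w$ with
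$$\mathcal L_{\mathcal D}(w)=\tau_t,\qquad\mathcal L_S^\gamma(w)\le\tau_t-\min\{\tau_t,\sqrt{t\tau_t/N}\}.\tag{3}$$

**The term $g_1$.** Let $t^*$ be the least $t\ge4$ with $\tau_t\le t/N$. Then $e^{13t^*}\ge\bar\mu_jN\ge N^{1/3}$, so $t^*\gtrsim\ln N$. We also have $\tau_{t^*}\gtrsim t^*/N$. This follows from minimality if $t^*>4$, and from $\bar\mu_jN\ge1$ if $t^*=4$. At $t=t^*$, the hypothesis in (3) has margin loss zero. So $t^*/N$ is attained, and $t^*/N\gtrsim g_1$.

**The term $g_2$.** Let $t$ be the least integer $t\ge4$ with $\tau_t\le\tau$. We claim that $\tau\ln(1+\bar\mu_j/\tau)\lesssim t\tau_t$. If $t=4$, the left side is at most $\bar\mu_j=e^{48}\tau_4$. If $t>4$, then $\tau<e^{12}\tau_t$ and $\ln(1+\bar\mu_j/\tau)\le13t$.

Thus $g_2\lesssim\sqrt{t\tau_t/N}$. If $t<t^*$, this is attained by (3). If $t\ge t^*$, then $\sqrt{t\tau_t/N}\le\sqrt{t^*\tau_{t^*}/N}\le t^*/N$, which we have already attained.

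**The terms $g_3$ and $g_4$.** Let $\Lambda=\ln(1/\delta)\le n$. If $\Lambda\le36$, then $g_3\lesssim g_1$. Also $g_4\lesssim g_2$, because $4^j\ln(1+j^{-2})\gtrsim1$.

Assume $\Lambda>36$. For every $z\in(0,1]$, the groups with $j=3$ contain an atom of mass $p$ with $z\lesssim p\le z$. We let $A$ consist of this atom.

For $z=\Lambda/(2n)$, the atom is absent with probability at least $e^{-2np}\ge\delta$, which attains $g_3$. For $z=\tau$, if $np>4\Lambda/9$, then Lemma 5 with $t=\Lambda/9$ attains $g_4$. Otherwise $\tau\lesssim\Lambda/n$, and so $g_4\lesssim g_3$. ∎

### 3.3 One Covariance, Many Budgets

*Proof of Theorem 4.* Choose positive integers $r_1,r_2,\dots$ such that $\nu_b=4^{-r_b}$ satisfies
$$\sum_b\nu_b\le1/2,\qquad\sum_br_b\nu_b=\infty.$$
For example, let each $r\ge1$ occur $\lfloor4^{r-1}/r^2\rfloor$ times. Partition $\{3,4,\dots\}$ into consecutive intervals $\{j_b,\dots,j_b+r_b-1\}$.

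Block $b$ receives $m_b=\lceil d_{j_b}e^{44}\rceil$ basis vectors $e_a$ of its own. Give each of its points $(e_0\pm e_a)/\sqrt2$ mass $\nu_b/(2m_b)$. For $j=j_b+h$ with $0\le h<r_b$, define $\mathcal D_j$ by modifying block $b$ only: move its points to $(e_0\pm2^{-h}e_a)/\sqrt2$ and multiply their masses by $4^h$. The blocks then have total mass at most $3/4$. Put the rest on $e_0/\sqrt2$, label everything $+1$, and again leave $e_*$ unused. All the $\mathcal D_j$ have the same second moment $\Sigma$.

Let $\gamma=2^{-j}$, and replace the coefficient $4\gamma$ in (2) by $2^{h+2}\gamma$. This lets a unit vector misclassify any $d_{j_b}$ of the points $(e_0+2^{-h}e_a)/\sqrt2$ while keeping all other margins above $\gamma$. For all large $n$, Lemma 6 with $t=4$ gives, with probability at least $0.99$, a gap
$$\gtrsim d_{j_b}\sqrt{\frac{4^h\nu_b}{m_bn}}\gtrsim\sqrt{\frac{4^j\nu_b}n}.$$
Suppose one budget $\mu$ and one constant $c$ worked for every $\mathcal D_j$. Taking $\delta=1/2$ and $n\to\infty$ gives $\nu_b\lesssim c^2(\mu_j+4^{-j})$. Summing over $j$ contradicts $\sum_br_b\nu_b=\infty$. ∎

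## 4 Main Proof of the Upper Bound

### 4.1 Setup

Fix $\mathcal D$ and let $P$ be the marginal of $x$. We assume that $x$ is not almost surely zero, since otherwise both losses equal $1$. When working at scale $j$, we write
$$K=4^j,\qquad\gamma_j=2^{-j-1},\qquad\varepsilon_j=\gamma_j/4,$$
so that $\varepsilon_j^{-2}=64K$.

Let $w$ be a random vector. An *$(I,\varepsilon,\eta)$-code* for $w$ consists of a message $Z$, generated from $w$ and fresh randomness, and a decoder $f$, such that
$$I(w;Z)\le I,\qquad\Pr\big[|f(Z,x)-\langle w,x\rangle|>\varepsilon\big]\le\eta.$$
Here $I(\cdot\,;\cdot)$ is mutual information in nats, and $x\sim P$ is independent of $(w,Z)$. A code may depend on $P$ and on the law of $w$.

We use two standard facts (Cover and Thomas, 2006). First, information is subadditive over messages that are independent given $w$. Second, if the $\xi_i$ are functions of $w$ and the $g_i$ are independent standard normal variables, then
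$$I\big(w;(\xi_i+\varsigma_ig_i)_i\big)\le\frac12\sum_i\ln\left(1+\frac{\mathbb E\xi_i^2}{\varsigma_i^2}\right).\tag{4}$$
Both facts hold for countable families. An infinite sum in a decoder means the upper limit of its partial sums. We also use $\Pr[|g_i|>t]\le e^{-t^2/2}$.

**Smaller Tasks.** The proof rests on three lemmas, in which $c_0$ is a sufficiently large absolute constant. The first turns codes into a bound on the gap.

**Lemma 7.** *Let $K\le n$. Let $S$ have the law of $\mathcal D^n$ conditioned on an event of probability at least $e^{-\Lambda}$, and let $w\in\mathbb B$ be a function of $S$. Let $k_0\ge0$ be an integer with $2^{k_0}\ge\Lambda$. If $w$ has a $(c_02^k,\varepsilon_j,\eta_k)$-code for every $k\ge k_0$, then*
$$\mathbb E\big[\mathcal L_{\mathcal D}(w)-\mathcal L_S^{\gamma_j}(w)\big]\lesssim\sqrt{\frac{2^{k_0}\mathbb E\mathcal L_{\mathcal D}(w)}n}+\sum_{k\ge k_0}\sqrt{\frac{2^k\eta_k}n}+\frac{2^{k_0}+K\ln(en/K)}n.$$

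The other two supply the codes.

**Lemma 8.** *There are $\mu'_j\ge0$, depending only on $P$, with $\sum_j\mu'_j\lesssim1$ and the following property. For every $j$, every random $w\in\mathbb B$ has $(c_02^k,\varepsilon_j,\eta_k)$-codes for $k\ge0$ with $\sum_k\sqrt{2^k\eta_k}\lesssim\sqrt{K\mu'_j}$.*

**Lemma 9.** *There are $\mu''_j\ge0$, depending only on $P$, with $\sum_j\mu''_j\lesssim1$ and the following property. For every $j$ and every integer $s\ge1$, every random $w\in\mathbb B$ has a $(c_0sK,\varepsilon_j,\eta)$-code with $\eta\lesssim\mu''_j2^{-s/2}$.*

We prove them in Sections 5, 6 and 7, respectively.

### 4.2 Combining the Lemmas

*Proof of Theorem 3.* Put $\mu_j=(\mu'_j+\mu''_j+2^{-j})/C$, where the absolute constant $C$ is large enough to make $\mu$ a budget. For integers $i,j\ge0$ with $\ell:=2^{-i}\ge K/n$, define
$$\Lambda=\ln(e/\delta)+i+j,\qquad Q=K\ln(1+\mu_j/\ell)+\ln(e/\delta),\qquad T=K\ln(en/K)+\ln(e/\delta).$$
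Then $Q\le T$. Also $\Lambda\lesssim Q$, because concavity gives
$$K\ln(1+\mu_j2^i)\ge K\mu_j\ln(1+2^i)\gtrsim2^j(i+1).$$

**Claim 1.** *There is an absolute constant $c$ such that, except with probability $e^{-\Lambda}$, every $w\in\mathbb B$ with $\mathcal L_{\mathcal D}(w)\le\ell$ satisfies*
$$\mathcal L_{\mathcal D}(w)-\mathcal L_S^{\gamma_j}(w)\le c\big(\sqrt{\ell Q/n}+T/n\big).\tag{5}$$

Suppose the failure event has larger probability. Condition on it, and let $w=w(S)$ be a violating vector. The violating pairs $(S,w)$ form a Borel set, so the Jankov–von Neumann theorem provides a universally measurable choice. We show that the expected gap is $\lesssim\sqrt{\ell Q/n}+T/n$, which is a contradiction for large $c$.

If $\ell\ge\mu_j$, take the least $k_0$ with $2^{k_0}\ge\Lambda$. Then $2^{k_0}\lesssim Q$ and $K\mu'_j\lesssim K\mu_j\lesssim\ell Q$. Lemmas 7 and 8 give the required bound.

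If $\ell<\mu_j$, take the least $k_0$ with $2^{k_0}\ge\Lambda+K(1+2\lg(\mu_j/\ell))$. Again $2^{k_0}\lesssim Q$. For $r\ge0$, Lemma 9 with $s=2^{k_0+r}/K$ gives $\eta_{k_0+r}\lesssim\ell\,2^{-(2^r-1)/2}$. Hence $\sum_{k\ge k_0}\sqrt{2^k\eta_k}\lesssim\sqrt{\ell Q}$, and Lemma 7 proves the claim.

Since $\sum_{i,j}e^{-\Lambda}\le(\delta/e)(1-1/e)^{-2}\le\delta$, the claim holds for all $i,j$ together with probability at least $1-\delta$. Assume that it does.

Take a unit vector $w$ and $\gamma\in\Gamma_j$ with $\gamma\ge n^{-1/2}$. Then $K\le\gamma^{-2}<4K$ and $K\le n$. Write $p=\mathcal L_{\mathcal D}(w)$ and $\tau=\mathcal L_S^\gamma(w)\ge\mathcal L_S^{\gamma_j}(w)$. If $p\le\max\{\tau,K/n\}$, there is nothing to prove. Otherwise apply (5) with the power of two $\ell\in[p,2p)$.

If $p\le2\tau$, then $\tau\le\ell\le4\tau$, so
$$\ell Q\le4\tau\big(K\ln(1+\mu_j/\tau)+\ln(e/\delta)\big).$$
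If $p>2\tau$, then $p/2\le c(\sqrt{2pT/n}+T/n)$, which implies $p\lesssim T/n$. In both cases $p-\tau\lesssim B_\mu(\gamma,\tau,n,\delta)$. ∎

## 5 Chaining Bound

In this section we prove Lemma 7. All messages are generated independently given $w$.

**One Link.** Let $Z$ be a message with $I(w;Z)\le I$, and let $h(Z,x,y)\in[-1,1]$. Write $\mathcal Dh$ and $Sh$ for the averages of $h$ over $(x,y)$ drawn from $\mathcal D$ and from $S$. Put $\Delta(h)=\mathbb E[\mathcal Dh-Sh]$ and $v=\mathbb E[\mathcal Dh^2]$. We claim that
$$\Delta(h)\le2\sqrt{\frac{v(I+\Lambda)}n}+\frac{I+\Lambda}n.\tag{6}$$

Let $0<t\le1$ and $F=tn(\mathcal Dh-Sh)-t^2n\,\mathcal Dh^2$. Since $e^{-th}\le1-th+t^2h^2$, we have $\mathbb Ee^F\le1$ under the product measure $\mathcal D^n\otimes\mathrm{law}(Z)$. The relative entropy of the true law of $(S,Z)$ from this measure is at most $I(S;Z)+\Lambda\le I+\Lambda$. The Donsker–Varadhan inequality thus gives
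$$tn\Delta(h)-t^2nv\le I+\Lambda.$$
Choosing $t=\min\{1,\sqrt{(I+\Lambda)/(nv)}\}$ proves (6).

**The Last Message.** Let $Z_*=(w_i+\varsigma g_i)_i$, where $\varsigma^2=\varepsilon_j^2/(2\ln(en/K))$, and decode by $f_*=\sum_ix_iZ_{*,i}$. By (4), its information is at most $64K\ln(en/K)$.

For every fixed $w,x\in\mathbb B$, the decoding error is a centered normal variable of variance at most $\varsigma^2$. It exceeds $\varepsilon_j$ in absolute value with probability at most $\eta_*:=K/n$. This guarantee therefore also applies to the points of $S$.

Define $h_*=\mathbf 1\{yf_*\le3\varepsilon_j\}$. For a fresh point $(x,y)\sim\mathcal D$, let
$$m=\Pr[h_*=1\text{ and }y\langle w,x\rangle>0].$$
Then $\mathbb E[\mathcal Dh_*]\ge\mathbb E\mathcal L_{\mathcal D}(w)+m-\eta_*$ and $\mathbb E[Sh_*]\le\mathbb E\mathcal L_S^{\gamma_j}(w)+\eta_*$. Hence
$$\mathbb E\big[\mathcal L_{\mathcal D}(w)-\mathcal L_S^{\gamma_j}(w)\big]\le\Delta(h_*)-m+2\eta_*.\tag{7}$$

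**The Chain.** Let $f_k$ be the decoder of the $k$th code, and put $h_k=\mathbf 1\{yf_k\le\varepsilon_j\}$. Whenever $f_k$ and $f_*$ both have error at most $\varepsilon_j$,
$$y\langle w,x\rangle\le0\ \Longrightarrow\ h_k=1\ \Longrightarrow\ h_*=1.$$
On a fresh point, it follows that
$$\Pr[h_k\ne h_*]\le m+\eta_k+\eta_*,\qquad\Pr[h_{k_0}=1]\le\mathbb E\mathcal L_{\mathcal D}(w)+m+\eta_{k_0}+\eta_*.\tag{8}$$

Let $k_1$ be the least integer $k_1\ge k_0$ with $2^{k_1}\ge K\ln(en/K)$, and put $\alpha=2^{k_1}/n\ge\eta_*$. Write
$$h_*=h_{k_0}+\sum_{k=k_0}^{k_1-1}(h_{k+1}-h_k)+(h_*-h_{k_1}).$$
A term with lowest index $k$ depends on messages with $I+\Lambda\lesssim2^k$. Its second moment is bounded by (8), using the triangle inequality through $h_*$ for the middle terms. Applying (6) to each term and summing the geometric series gives
$$\Delta(h_*)\le c\left(\sqrt{\frac{2^{k_0}\mathbb E\mathcal L_{\mathcal D}(w)}n}+\sum_{k\ge k_0}\sqrt{\frac{2^k\eta_k}n}+\sqrt{\alpha m}+\alpha\right).$$
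Insert this in (7). The lemma follows because $c\sqrt{\alpha m}-m\le c^2\alpha/4$ and $\alpha\le(2^{k_0}+2K\ln(en/K))/n$. ∎

## 6 Codes at All Rates

In this section we prove Lemma 8.

### 6.1 Decomposing the Distribution

Let $\mathcal F$ be the Hilbert space of square-integrable maps $Y:\mathbb B\to\ell_2$, with inner product $\mathbb E_P\langle Y(x),Y'(x)\rangle$. Identify $Y$ with the operator $u\mapsto\langle u,Y(\cdot)\rangle$ from $\ell_2$ to $L_2(P)$. This identifies $\mathcal F$ isometrically with the Hilbert–Schmidt operators.

Let $\|Y\|_{S_p}$ be the $\ell_p$ norm of the singular values of this operator, and let $\|Y\|_{L_p}=(\mathbb E\|Y(x)\|^p)^{1/p}$. In both families, the exponents $3/2$ and $3$ are dual under the inner product of $\mathcal F$.

Let $R\ge1$ and $q>0$ range over integer powers of two. Define
$$\beta_{R,q}(Y)=\inf\Big\{R^{-1/6}\|Y_1\|_{S_{3/2}}+R^{1/6}\|Y_2\|_{S_3}+q^{-1/6}\|Y_3\|_{L_{3/2}}+q^{1/6}\|Y_4\|_{L_3}\Big\},\tag{9}$$
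where the infimum is over all decompositions $Y=Y_1+Y_2+Y_3+Y_4$ in $\mathcal F$. Write $\beta_{R,q}=\beta_{R,q}(X)$ for the identity map $X(x)=x$. Each of the four norms dominates the norm $\sup_{\|u\|=1}\mathbb E|\langle u,Y(x)\rangle|$, so $\beta_{R,q}>0$.

**Lemma 10.** $\sum_{R,q}\beta_{R,q}^2\lesssim1$.

*Proof.* The functional (9) is a seminorm bounded by $R^{1/6}\|Y\|_{\mathcal F}$. By the Hahn–Banach and Riesz theorems, there is $M_{R,q}\in\mathcal F$ with $\langle M_{R,q},X\rangle=\beta_{R,q}$ and $|\langle M_{R,q},Y\rangle|\le\beta_{R,q}(Y)$ for all $Y$.

Bound $\beta_{R,q}(Y)$ by each of its four terms separately. Testing against finite-rank $Y$ and bounded $Y$, duality gives
$$\|M_{R,q}\|_{S_3}\le R^{-1/6},\quad\|M_{R,q}\|_{S_{3/2}}\le R^{1/6},\quad\|M_{R,q}\|_{L_3}\le q^{-1/6},\quad\|M_{R,q}\|_{L_{3/2}}\le q^{1/6}.$$
Hölder's inequality in the two families now yields
$$|\langle M_{R,q},M_{R',q'}\rangle|\le\min\left\{\frac R{R'},\frac{R'}R,\frac q{q'},\frac{q'}q\right\}^{1/6}\le2^{-(|\lg(R/R')|+|\lg(q/q')|)/12}.$$
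The absolute row sums of this Gram matrix are bounded by an absolute constant, and hence so is its operator norm. Over any finite set of pairs, we get
$$\sum\beta_{R,q}^2=\Big\langle\sum\beta_{R,q}M_{R,q},X\Big\rangle\lesssim\Big(\sum\beta_{R,q}^2\Big)^{1/2}\|X\|_{\mathcal F}.$$
Since $\|X\|_{\mathcal F}\le1$, the lemma follows. ∎

### 6.2 Encoding One Block

**Lemma 11.** *Let $u$ be a random vector in a fixed $R$-dimensional subspace $V$, with $\mathbb E\langle u,v\rangle^2\le\sigma^2$ for every unit vector $v$. For every $q$ and all $\rho,\varepsilon>0$, the vector $u$ has a $(2R\ln(1+\rho),\varepsilon,\eta)$-code with*
$$\eta\lesssim\rho^{-3/4}q(1+r^3),\qquad\text{where }r=\frac{\sigma\beta_{R,q}}{\varepsilon\sqrt q}.$$

*Proof.* We may assume $\sigma>0$. Write $\beta=\beta_{R,q}$, and choose a decomposition of $X$ in (9) of value at most $2\beta$. Let $\Pi$ be the orthogonal projection onto $V$, and put $A=\Pi(Y_1+Y_2)$ and $W=\Pi(Y_3+Y_4)$. Then
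$$\langle u,x\rangle=\langle u,A(x)\rangle+\langle u,W(x)\rangle.$$
We estimate each term to within $\varepsilon/2$, using a separate message for each.

**The term $A$.** Since $\Pi Y_2$ has rank at most $R$, Hölder's inequality gives
$$\|A\|_{S_{3/2}}\le\|Y_1\|_{S_{3/2}}+R^{1/3}\|Y_2\|_{S_3}\le2\beta R^{1/6}.$$
Choose an orthonormal basis of $V$ in which the coordinates $A_i(x)$ are orthogonal in $L_2(P)$. Their norms $s_i$ are the singular values of $A$. Set $\zeta=2\beta R^{-1/2}\rho^{-2/3}$ and $z_i=s_i/\zeta$. Then $\sum_iz_i^{3/2}\le R\rho$.

If $z_i>1$, send $\hat u_i=u_i+(\sigma/z_i)g_i$. Otherwise put $\hat u_i=0$. By (4) and concavity, the information is at most
$$\frac12\sum_i\ln(1+z_i^2)\le\sum_i\ln(1+z_i^{3/2})\le R\ln(1+\rho).$$
The estimate $\langle\hat u,A(x)\rangle$ has mean squared error
$$\sum_is_i^2\,\mathbb E(\hat u_i-u_i)^2\le\sigma^2\zeta^2\sum_i\min\{z_i^2,1\}\le\sigma^2\zeta^2R\min\{\rho,1\}\le4\sigma^2\beta^2\rho^{-3/4}.$$
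By Markov's inequality, it fails with probability at most $16\rho^{-3/4}qr^2$.

**The term $W$.** Send $\tilde u=u+\sigma\rho^{-1/2}g$, where $g$ is standard normal in $V$. The information is at most $(R/2)\ln(1+\rho)$.

Fix $x$ and let $t=2\sigma\|W(x)\|/\varepsilon$. The estimate $0$ fails with probability at most $\min\{1,t^2\}$. By the Gaussian moment bounds, the estimate $\langle\tilde u,W(x)\rangle$ fails with probability at most $15(t/\sqrt\rho)^p$ for each $p\in\{3/2,3,6\}$. The decoder uses whichever estimate has the smaller failure probability at this $x$. That probability is at most
$$15\rho^{-3/4}\min\{t^{3/2},t^3\}.$$
For $\rho\ge1$, this follows by taking $p=3/2$ and $p=3$. For $\rho<1$, it follows from $\min\{1,t^2\}\le t^{3/2}$ and
$$\min\{t^2,15t^6\rho^{-3}\}\le(t^2)^{3/4}(15t^6\rho^{-3})^{1/4}.$$

Finally, $\|W(x)\|\le2\max\{\|Y_3(x)\|,\|Y_4(x)\|\}$, so
$$\mathbb E_x\min\{t^{3/2},t^3\}\lesssim(\sigma/\varepsilon)^{3/2}\|Y_3\|_{L_{3/2}}^{3/2}+(\sigma/\varepsilon)^3\|Y_4\|_{L_3}^3\lesssim q(r^{3/2}+r^3).$$
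Adding the bounds for the two messages proves the lemma. ∎

### 6.3 Sharing the Norm Between Blocks

*Proof of Lemma 8.* For $\theta>0$, call a pair $(R,q)$ *heavy* if $\beta_{R,q}^2>\theta\sqrt{Rq}$. Define
$$\Phi(\theta)=\sum_{(R,q)\text{ heavy}}\sqrt{Rq}.$$
This function is nonincreasing, and Lemma 10 gives
$$\int_0^\infty\Phi(\theta)\,d\theta=\sum_{R,q}\beta_{R,q}^2\lesssim1.\tag{10}$$

Fix $\theta$. For every $b\ge0$, we choose $q_b$ such that $(2^b,q_b)$ is not heavy. If some pair $(2^b,q)$ is heavy, there is a largest such $q$, because the $\beta_{R,q}$ are bounded. We then take $q_b=2q$. Otherwise we take $q_b$ so small that $\sqrt{2^bq_b}\le\theta2^{-b-1}$. With these choices,
$$\sum_b\sqrt{2^bq_b}\le\sqrt2\,\Phi(\theta)+\theta.\tag{11}$$

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\mathbb E[ww^\top]$, padded with zeros if necessary. Let $u_b$ be the projection of $w$ onto the eigenvectors with indices $2^b\le i<2^{b+1}$, and put $\sigma_b^2=\kappa_{2^b}$. Then $w=\sum_bu_b$ almost surely, and
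$$\sum_b2^b\sigma_b^2\le2\sum_i\kappa_i\le2.\tag{12}$$

For $a\in\mathbb Z$, let $\omega_a=1/(4+4a^2)$, so that $\sum_a\omega_a<1$. Let $\rho_a=4^a$ for $a\ge0$ and $\rho_a=2^a\omega_a$ for $a<0$. These choices make both of the following series converge:
$$\sum_a2^{-a}\ln(1+\rho_a)\lesssim1,\qquad\sum_a\sqrt{2^a\rho_a^{-3/4}\omega_a^{-3}}\lesssim1.\tag{13}$$

The $k$th code applies Lemma 11 to every $u_b$, with
$$R=2^b,\qquad q=q_b,\qquad\rho=\rho_{k-b},\qquad\varepsilon=\omega_{k-b}\varepsilon_j,$$
and adds the estimates. By the first series in (13), its information is $\lesssim2^k$. If no block fails, its error is at most $\varepsilon_j$. With $r_b=\sigma_b\beta_{2^b,q_b}/(\varepsilon_j\sqrt{q_b})$, a union bound gives
$$\eta_k\lesssim\sum_b\rho_{k-b}^{-3/4}\,\omega_{k-b}^{-3}\,q_b(1+r_b^3).$$
Take square roots term by term, use $\sqrt{1+r^3}\le1+r^2$, and apply the second series in (13). We obtain
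$$\sum_k\sqrt{2^k\eta_k}\lesssim\sum_b\sqrt{2^bq_b}+\varepsilon_j^{-2}\sum_b2^b\sigma_b^2\,\frac{\beta_{2^b,q_b}^2}{\sqrt{2^bq_b}}\lesssim\Phi(\theta)+K\theta.\tag{14}$$
The last step uses (11), (12), and the fact that no pair $(2^b,q_b)$ is heavy.

It remains to choose $\theta$. Let
$$\theta_j=\inf\{\theta>0:\Phi(\theta)\le4^j\theta\},\qquad\mu'_j=4^j\theta_j^2.$$
These numbers depend only on $P$, and $0<\theta_j<\infty$. With $\theta=2\theta_j$, the right side of (14) is at most $4K\theta_j=4\sqrt{K\mu'_j}$.

Moreover, $\theta<\theta_j$ implies $4^j\theta<\Phi(\theta)$. Summing a geometric series and using (10),
$$\sum_j\mu'_j=2\int_0^\infty\sum_{j:\,\theta<\theta_j}4^j\theta\;d\theta\le\frac83\int_0^\infty\Phi(\theta)\,d\theta\lesssim1.\qquad∎$$

## 7 Codes at High Rates

We finish by proving Lemma 9. At these rates, the covariance and the bound $\|x\|\le1$ suffice.

*Proof of Lemma 9.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[xx^\top]$, and use coordinates along the corresponding eigenvectors. Directions with eigenvalue zero almost surely do not contribute to $\langle w,x\rangle$, so we ignore them. Define
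$$\mu''_j=\sup_i\ i\lambda_i\min\{i/K,K/i\}^{1/2}.$$
Grouping the indices dyadically gives $\mu''_j\lesssim\sum_b2^b\lambda_{2^b}2^{-|b-2j|/2}$. Since $\sum_b2^b\lambda_{2^b}\le2$, we get $\sum_j\mu''_j\lesssim1$.

Write $\nu=\mu''_j>0$. By definition,
$$K\lambda_i/\nu\le(K/i)^{3/2}\quad\text{for }i\le K,\qquad\lambda_i\le\nu/\sqrt{iK}\quad\text{for }i>K.$$
We split $\sum_iw_ix_i$ into three ranges and estimate each to within $\varepsilon=\varepsilon_j/3$. Note that $\varepsilon^{-2}\lesssim K$. In the first two ranges, the decoder substitutes the transmitted value for $w_i$.

**The range $i\le K$.** Send $w_i+\varsigma_ig_i$ with $\varsigma_i^2=\nu2^{-s}/(K^2\lambda_i)$. The mean squared error is at most $\nu2^{-s}/K$, so the failure probability is $\lesssim\nu2^{-s}$. By (4), the information is at most
$$\sum_{i\le K}\ln\Big(1+2^s(K/i)^{3/2}K\,\mathbb Ew_i^2\Big)\le\sum_{i\le K}\Big(s+\tfrac32\ln(K/i)+K\,\mathbb Ew_i^2\Big)\lesssim sK.$$

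**The range $K<i\le2^sK$.** Send $w_i+\varsigma g_i$ with $\varsigma^2=\varepsilon^2/(2s)$. The information is at most $s/\varepsilon^2\lesssim sK$. Let $z\le1$ be the sum of $x_i^2$ over this range. Given $x$, the failure probability is at most $e^{-s/z}\le ze^{-s}$. Moreover,
$$\mathbb Ez\le\sum_{i\le2^sK}\frac{\nu}{\sqrt{iK}}\le2\nu2^{s/2}.$$
The overall failure probability is therefore at most $2\nu2^{-s/2}$.

**The range $i>2^sK$.** Send nothing and use the estimate $0$. The mean squared error is
$$\sum_{i>2^sK}\lambda_i\,\mathbb Ew_i^2\le\nu2^{-s/2}/K,$$
so the failure probability is $\lesssim\nu2^{-s/2}$.

Adding the three ranges proves Lemma 9, which completes the proof of Theorem 3. ∎
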